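# Low-degree Vertices Decide the Optimum: Exact Modularity and Hub Condensation in Random Heavy-tailed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine what modularity maximization returns on a class of random networks with given expected degrees and two planted groups. In this class the average degree $d$ diverges, possibly very slowly, while vertices of bounded degree dominate the sum of the square roots of the degrees. It contains the power laws with exponent $3/2<\gamma\le 2$. We find the exact first-order value of the maximum modularity, for any number of communities. Without planted structure, a linear-time algorithm comes arbitrarily close to this value, and the macroscopic communities of the optimum have pairwise different volumes. With planted structure, the optimum recovers the groups above a sharp signal threshold of order $1/d$, although weaker signals suffice for recovery. Finally, suppose that the high degrees have their own power-law tail, with any exponent between 2 and 3. Then the groups can be detected at every positive rescaled signal strength. Yet below a positive strength, the best division into two communities puts almost all the largest hubs on one side and is asymptotically uncorrelated with the groups.

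**Index Terms**—Network science, community structure, modularity, power-law networks, detectability, symmetry breaking.

## 1 INTRODUCTION

Heavy-tailed degrees and community structure occur together in many networks, and communities are most often sought by maximizing modularity [2]. Dinh and Thai [1] showed that these two features interfere. Their Low-degree Following algorithm attaches each low-degree vertex to a neighbor, and this alone gives a power-law network substantial modularity. They concluded that a high score is no evidence of communities, and that modularity should serve only as an objective for finding communities that are really present.

This leaves two questions. How much modularity do the low-degree vertices create at the optimum? And if communities are present, does the optimum find them?

We answer both for random networks in which most vertices have bounded degree but most of the volume belongs to hubs. The precise conditions are Assumption A in Section 2. They require the average degree $d$ to diverge, and they hold for power laws with $3/2<\gamma\le2$. Two groups are planted with relative strength $\varepsilon$, and accuracy is measured by volume.

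- **The value (Theorem 1).** When $\varepsilon d$ converges, $d$ times the maximum modularity converges to an explicit variational constant. When $\varepsilon d\to0$, a linear-time following algorithm achieves any fixed fraction below one of the optimum.
- **The shape (Theorem 2).** When $\varepsilon d\to0$, no two macroscopic communities of the optimum have the same limiting volume. In particular, the best division into two communities is unbalanced.
- **Recovery (Theorem 3).** Modularity maximization recovers the planted groups above a sharp threshold $\varepsilon=\lambda_c/d$ and fails to recover them below it. For $3/2<\gamma<2$, this threshold exceeds the signal needed for recovery by a power of the network size.
- **Condensation (Theorem 4).** Suppose also that the hub degrees have a typical scale $K$ and a tail exponent between 2 and 3 (Assumption B). If $\varepsilon\sqrt K$ is below a positive constant, the best two-way division collects the largest hubs on one side and has vanishing correlation with the planted groups. The same objective, applied to those hubs alone, classifies almost all of them correctly.

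The imbalance comes from ties. A vertex with equally many neighbors in two communities gains by joining the smaller one, and this gain is linear in the difference of volumes. The low-degree vertices therefore force unequal volumes. The imbalance in turn pushes the largest hubs to the heavier side, whatever their planted group.

**Related work.** The guarantee of [1] for $1<\gamma\le2$ is a factor of order $1/\log n$ in the worst case, whereas ours concerns random instances. Agdur, Kamčev and Skerman [7] proved modularity bounds of order $d^{-1/2}$ when most of the volume lies on vertices of moderate degree; see [6] for a survey of random graphs. Reichardt and Bornholdt [5] predicted the scale $\langle\sqrt k\rangle/\langle k\rangle$, working with communities of equal size. In our regime the scale is correct but the sizes are unequal.

Consistency of modularity was proved by Bickel and Chen [9] and, under bounded degree heterogeneity, by Zhao, Levina and Zhu [10]. The detection threshold of the degree-corrected block model is governed by the second moment of the degrees [11].

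The closest prediction is that of Radicchi [12]. From a spectral analysis of pure power laws, he argued that modularity always detects planted groups when $\gamma<5/2$. Theorem 4 shows that the tail exponent alone gives no such guarantee for the exact two-way optimum. This failure differs from the resolution limit [13], since each missed group holds half of the network.

Among our tools, random coloring followed by local improvement appears in [14], and cut-norm estimates for community detection appear in [15]. Our space of community volumes is Kingman's [16]. The Gaussian replacement for cut problems follows Dembo, Montanari and Sen [8].

**Organization.** Section 2 gives the model and basic estimates. Section 3 treats any number of communities. Section 4 proves hub condensation, and Section 5 concludes.

## 2 MAXIMIZING MODULARITY IN RANDOM NETWORKS

Let $A$ be the adjacency matrix of a multigraph on $V=\{1,\dots,n\}$ with degrees $k_i$ and $m$ edges. Put $B_{ij}=A_{ij}-k_ik_j/2m$. A partition that assigns vertex $i$ to community $r(i)$ has modularity
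$$Q=\frac1{2m}\sum_{i,j}B_{ij}\,\mathbf 1[r(i)=r(j)].$$
Its maximum is $Q_{\rm opt}$. A *bisection* is a partition into at most two communities, of any sizes. Written as $x\in\{\pm1\}^n$, it has modularity $x^TBx/4m$.

We use the degree-corrected block model [4]. Fix weights $w_i>0$ with sum $W$, and put $d=W/n$. Draw independent uniform labels $\tau_i\in\{\pm1\}$. Given the labels, set $A=P+P^T$, where the entries
$$P_{ij}\sim \mathrm{Poisson}\big(w_iw_j(1+\varepsilon\tau_i\tau_j)/2W\big),\qquad 0\le\varepsilon\le1,$$
are independent. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one.

**Assumption A.** The weights satisfy $1\le w_i\le o(n)$ and $d\to\infty$. Their empirical law converges weakly to a law $\pi$, and $\frac1n\sum_i\sqrt{w_i}\to\int\sqrt w\,d\pi<\infty$.

This holds for the sequence with $\lfloor e^\alpha/k^\gamma\rfloor$ vertices of weight $k$, used in [1], [3], when $3/2<\gamma\le2$. It also holds when $\gamma$ decreases to 2 with $n$.

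The *profile* of a partition is the pair $(v,u)$ given by
$$v_r=\frac1W\sum_{r(i)=r}w_i,\qquad u_r=\frac1W\sum_{r(i)=r}w_i\tau_i,$$
ordered so that $v_1\ge v_2\ge\cdots$. Since $\bar\tau=\sum_i w_i\tau_i/W\to0$ in probability, limits of profiles lie in
$$\mathcal P=\Big\{(v,u):\ v_1\ge v_2\ge\cdots,\ \ |u_r|\le v_r,\ \ \textstyle\sum_r(v_r\pm u_r)\le1\Big\}.$$
Because $v_r\le1/r$, this set is compact in the supremum metric, and $\|u\|^2=\sum u_r^2$ is continuous on it.

Write $v_r^\pm=(v_r\pm u_r)/2$. On $\mathcal P$ we have
$$\|u\|^2\le\sum_r\big[(v_r^+)^2+(v_r^-)^2\big]\le\tfrac12\big(\max_r v_r^++\max_r v_r^-\big)\le\tfrac12. \tag{1}$$
The value $\frac12$ is attained only by the planted partition. We say that partitions *recover* the groups if $\|u\|^2\to\frac12$. Equivalently, the misclassified fraction of the weight vanishes.

Let $y_i=e_{r(i)}-v$, where $e_r$ is a coordinate vector. Then $\sum_i w_iy_i=0$. Since $B$ has zero row sums,
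$$2mQ=\sum_{i,j}A_{ij}\langle y_i,y_j\rangle-\frac1{2m}\Big\|\sum_ik_iy_i\Big\|^2. \tag{2}$$

We use two standard facts.

- *Poisson concentration* [19]. Let $f$ be a function of independent Poisson variables of total mean $\zeta$. Suppose it changes by at most $b$ when one variable increases by one. Then $\operatorname{Var}f\le b^2\zeta$ and $\Pr(|f-Ef|>bs)\le2e^{-cs^2/(\zeta+s)}$.
- *Gaussian comparison* (Sudakov–Fernique; see [17]). Let $X,Y$ be centered Gaussian processes on a finite set with $E(X_s-X_t)^2\le E(Y_s-Y_t)^2$. Then $E\max(X+U)\le E\max(Y+U)$ for every deterministic function $U$.

Let $Z=A-E[A\mid\tau]$. For $S\subseteq V$, let $\|Z\|_S$ be the maximum of $\sum_{i,j\in S}Z_{ij}s_is'_j$ over $s,s'\in[-1,1]^S$.

**Lemma 1.** *Given $\tau$, we have $E\|Z\|_S\le C\sum_{i\in S}\sqrt{w_i}$ and $\operatorname{Var}\|Z\|_S\le CW$. Every partition satisfies $|\sum_{i,j\in S}Z_{ij}\langle y_i,y_j\rangle|\le4\|Z\|_S$.*

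*Proof:* By symmetrization, we may multiply the entries of $P-EP$ by independent standard Gaussians, at the cost of a constant factor. Condition on $P$ and use
$$(s_is'_j-t_it'_j)^2\le2(s_i-t_i)^2+2(s'_j-t'_j)^2.$$
Gaussian comparison bounds the expected maximum by a constant times the sum of the Euclidean norms of the rows and columns of $P-EP$ indexed by $S$. Row and column $i$ have expected norm at most $\sqrt{w_i}$.

The variance bound is Poisson concentration. For the last claim, take a uniform sign vector $\xi$ and put $s_i=\langle\xi,y_i\rangle$. Then $|s_i|\le2$ and $E s_is_j=\langle y_i,y_j\rangle$. ∎

Since $k_i=w_i+\varepsilon\bar\tau w_i\tau_i+\sum_jZ_{ij}$, the last term of (2) is whp at most
$$C\big(\|Z\|_V+\varepsilon W|\bar\tau|\big)^2/W. \tag{3}$$

**Lemma 2.** *Take any weights with $\max w_i=o(W)$, and suppose $\theta=\sum_i\sqrt{w_i}/(\varepsilon W)\le1$. Then whp every optimal partition, and every optimal bisection, has $\|u\|^2\ge\frac12-C\theta-o(1)$.*

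*Proof:* We have $\sqrt W=o(\sum\sqrt{w_i})$, so whp $\|Z\|_V\le C\theta\varepsilon W$. By (2), (3) and Lemma 1, all partitions satisfy $2mQ=\varepsilon W(\|u\|^2+O(\theta)+o(1))$. Compare the optimum with the planted partition. ∎

The subnetwork induced on a set of total weight $W'$ is again an instance of the model, with weights $w_iW'/W$. So Lemma 2 also applies to subnetworks of hubs.

## 3 THE OPTIMUM FOR ANY NUMBER OF COMMUNITIES

### 3.1 Majority Following

Take $\ell$ independent samples that have color $r\ge1$ with probability $v_r$, and color 0 with probability $1-\sum_r v_r$. Color 0 represents communities of negligible volume. Let $\ell_r$ count the samples of color $r$, and define
$$g_\ell(v)=E\max\Big\{\mathbf 1[\ell_0>0],\ \sup_{r\ge1}(\ell_r-\ell v_r)\Big\},\qquad G(v)=E\,g_\ell(v).$$
In the definition of $G$, we take $\ell\sim\mathrm{Poisson}(w)$ with $w\sim\pi$. Thus $G(v)$ is the expected gain of a vertex that joins its best community. The case $v=0$ corresponds to following one neighbor, as in [1].

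The function $G$ is continuous. Indeed, $g_\ell\le2\sqrt\ell$ by a second-moment bound, so the series defining $G$ converges uniformly. Turning all colors $r>q$ into color 0 changes $g_\ell$ by $O(\ell^3/q)$. With finitely many colors, continuity is clear.

> **Algorithm 1. Majority Following** (parameters: a finite probability vector $v$ and an integer $d_0$)
> 1. Give every vertex an independent provisional color with law $v$.
> 2. For each vertex $i$ with $k_i\le d_0$, count its edges $\ell_{ir}$ to each provisional color $r$.
> 3. Move each such vertex to a color maximizing $\ell_{ir}-k_iv_r$.
> 4. Return the color classes.

For fixed parameters, the running time is $O(n+m)$.

### 3.2 The Maximum Modularity

**Theorem 1.** *Suppose Assumption A holds and $\varepsilon d\to\lambda\in[0,\infty)$. Then, in probability,*
$$d\,Q_{\rm opt}\ \longrightarrow\ \max_{(v,u)\in\mathcal P}\big[\,2G(v)+\lambda\|u\|^2\,\big],$$
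*and the profiles of all optimal partitions approach the set of maximizers. The same holds for bisections, with the added constraint $v_1+v_2=1$.*

*If $\lambda=0$, then for every $\xi>0$ there are parameters, depending only on $\pi$ and $\xi$, for which Algorithm 1 whp achieves $(1-\xi)Q_{\rm opt}$.*

*Proof:* Fix a large continuity point $D$ of $\pi$. Let $F=\{i:w_i\le D\}$ and $H=\{i:w_i>\sqrt d\}$. Then $|H|=o(n)$, and $V\setminus H$ has weight at most $n\sqrt d=o(W)$. In particular, whp only $o(n)$ edges join $F$ to $V\setminus H$.

*Decomposition.* We estimate (2) uniformly over partitions. By (3), its last term is $O(n^2/W)=o(n)$. For pairs outside $F$, Lemma 1 bounds the contribution of $Z$ by $C\sum_{w_i>D}\sqrt{w_i}+o(n)$. The contribution of $E[A\mid\tau]$ on these pairs is
$$\frac1W\Big\|\sum_{i\in F}w_iy_i\Big\|^2+\frac\varepsilon W\Big\|\sum_{i\notin F}w_i\tau_iy_i\Big\|^2=\lambda n\|u\|^2+o(n).$$
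Hence whp all partitions satisfy
$$\Big|\,2mQ-2\sum_{i\in F}\psi_i-\lambda n\|u\|^2\Big|\le e_Dn, \tag{4}$$
where $e_D\to0$ as $D\to\infty$, and
$$\psi_i=\sum_{j\in H}A_{ij}\langle y_i,y_j\rangle=\big(\ell_{i,r(i)}-\ell_iv_{r(i)}\big)-\sum_{j\in H}A_{ij}\big(v_{r(j)}-\|v\|^2\big).$$
Here $\ell_{ir}$ counts the edges from $i$ to community $r$ within $H$, and $\ell_i=\sum_r\ell_{ir}$.

*A bounded number of communities.* Fix $q$ and a $q$-coloring of $H$. In $\psi_i$, replace $v$ by the weight proportions of the colors within $H$. This changes $\psi_i$ by $o(\ell_i)$. Let $\psi_i^*$ be the maximum of the resulting expression over $r(i)$.

Given $\tau$, the variables $\psi_i^*$, $i\in F$, are independent and satisfy $|\psi_i^*|\le2\ell_i$. The counts $\ell_{ir}$ are Poisson with means $w_iv_r+o(1)$, and the second term of $\psi_i$ has mean $o(1)$. Thus $\sum_F\psi_i^*$ has mean $n(G_D(v)+o(1))$, where $G_D(v)=E[g_\ell(v);\,w\le D]$.

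Deviations of order $n$ have probability $e^{-\Omega(n)}$, and there are only $q^{|H|}=e^{o(n)}$ colorings. Therefore, whp and simultaneously for all of them,
$$\sum_{i\in F}\psi^*_i=n\big(G_D(v)+o(1)\big). \tag{5}$$

*Upper bound.* Given any partition, merge its communities of volume below $1/q$ into groups of volume below $2/q$, leaving at most $q+1$ communities. Each $\psi_i$ decreases by at most $6\ell_i/q$. The ordered vector $v$ moves by at most $2/q$.

Apply (5) to the merged partition, use the uniform continuity of $G$, and let $q,D\to\infty$. By (4), whp every partition satisfies
$$dQ\le2G(v)+\lambda\|u\|^2+o(1).$$

*Lower bound.* Profiles with finitely many communities and $\sum_r v_r=1$ are dense in $\mathcal P$. For such a profile, give each $i\notin F$ color $r$ with probability $v_r+\tau_iu_r$, independently. Let each $i\in F$ choose its best color. By (4) and (5), this attains the desired value up to an error that vanishes as $D\to\infty$.

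This construction uses no extra colors, so it also covers bisections. Convergence of the optimal profiles follows from the uniform upper bound and compactness.

*The algorithm.* Vertices of degree at most $d_0$ have expected total weight $O(n)=o(W)$, so the output volumes converge to $v$. All but $o(n)$ edges at $F$ end at vertices of $H$ that keep their provisional colors. A vertex of $F$ with degree above $d_0$ contributes mean $o(1)$ to $\sum\psi_i$.

By (4) and the law of large numbers, letting $D\to\infty$, the output satisfies $dQ\to2E[g_\ell(v);\,\ell\le d_0]$. Choose $v$ close to a maximizer of $G$, and $d_0$ large. ∎

### 3.3 Optimal Communities Have Different Volumes

**Theorem 2.** *Under Assumption A, the positive coordinates of every maximizer of $G$ are pairwise distinct. The maximizers subject to $v_1+v_2=1$ have $\frac12<v_1<1$. By Theorem 1, these statements describe the limiting optimal partitions and bisections whenever $\varepsilon d\to0$.*

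*Proof:* Suppose two positive coordinates are equal, and relabel them as $v_1=v_2$. Let $v(t)$ replace them by $v_1+t$ and $v_1-t$. Then $g_\ell(v(t))=E[J_tM_t]$, where the expectation is under $v$ and
$$J_t=(1+t/v_1)^{\ell_1}(1-t/v_1)^{\ell_2}.$$
The maximum $M_t$ in the definition of $g_\ell$ is convex and Lipschitz in $t$. By symmetry, $g_\ell(v(t))$ is even in $t$. Therefore
$$g_\ell(v(t))-g_\ell(v)=\tfrac12E[M_t+M_{-t}-2M_0]+O_\ell(t^2).$$
So the right derivative at zero is nonnegative for every $\ell$. For $\ell=2$, the event $\ell_1=\ell_2=1$ gives $M_t=1-2v_1+2|t|$, so the derivative is at least $4v_1^2$.

To sum over $\ell$, we need a uniform lower bound. Put $\theta=t/v_1$. Then $v(t)$ is a mixture of $v$, with weight $1-\theta$, and another probability law. Resample each of the $\ell$ samples from that other law with probability $\theta$.

Given the original samples, the new value of $\ell_r-\ell v_r(t)$ has mean $(1-\theta)(\ell_r-\ell v_r)$. A sample of color 0 survives with probability at least $1-\theta$. Keeping the originally best choice therefore gives
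$$g_\ell(v(t))\ge(1-\theta)g_\ell(v)\ge g_\ell(v)-2t\sqrt\ell/v_1.$$
Fatou's lemma now yields
$$\liminf_{t\downarrow0}\frac{G(v(t))-G(v)}t\ge4v_1^2\Pr(\ell=2)>0.$$
Thus $v$ is not a maximizer. The perturbation preserves $v_1+v_2$, so this also excludes the balanced bisection. Finally, $G(1,0)=0<G(\frac12,\frac12)$. ∎

### 3.4 A Sharp Threshold for Recovery

**Theorem 3.** *Suppose Assumption A holds and $\varepsilon d\to\lambda\in(0,\infty)$. The constant*
$$\lambda_c=\sup_{(v,u)\in\mathcal P,\ \|u\|^2<1/2}\ \frac{2\big(G(v)-G(\frac12,\frac12)\big)}{\frac12-\|u\|^2}$$
*is positive and finite. If $\lambda>\lambda_c$, all optimal partitions recover the groups. If $\lambda<\lambda_c$, then whp all of them misclassify a fraction of the weight that is bounded away from zero.*

*For every $\lambda>0$, maximizing modularity on the vertices of weight above $\sqrt d$ recovers the groups.*

*Proof:* For $\lambda>\lambda_c$, only the planted profile attains the maximum in Theorem 1. For $\lambda<\lambda_c$, the maximizers form a compact set that excludes it. Theorem 2 gives $\lambda_c>0$. The last assertion follows from Lemma 2, because $\sum_{w_i>\sqrt d}\sqrt{w_i}=o(n)=o(\varepsilon W)$ and the discarded weight is $o(W)$.

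It remains to prove finiteness. Put $t=\frac12-\|u\|^2$. As $G$ is bounded, we may assume $t\le1/16$.

By (1), $\max_r v_r^\pm\ge\frac12-2t$. These two maxima are attained by different communities, since otherwise $\|u\|^2\le20t^2$. Hence $|v_1-v_2|\le4t$ and $p:=1-v_1-v_2\le4t$. Write
$$X_r=\ell_r-\ell v_r,\qquad \ell'=\ell-\ell_1-\ell_2,\qquad Y=\max\big\{\mathbf 1[\ell_0>0],\ \sup_{r\ge3}X_r\big\}.$$

The difference $X_1-X_2$ is a sum of $\ell$ independent centered variables bounded by $1+4t$. Each is the conditional mean of $1+4t$ times a uniform sign. By Jensen's inequality,
$$E\max(X_1,X_2)=\tfrac12E|X_1-X_2|\le(1+4t)\,g_\ell(\tfrac12,\tfrac12).$$

Next, $Y-\max(X_1,X_2)=z-|X_1-X_2|/2$, where $z=Y+(\ell'-\ell p)/2$. We have $z_+\le\frac32\ell'$ and $EY^2\le\ell p$, so $E[z_+(z_++1)]\le C\ell p$.

Condition on the samples outside colors 1 and 2. If $\ell'\le\ell/2$, then $(X_1-X_2)/2$ is a shifted binomial variable with point probabilities $O(\ell^{-1/2})$. The conditional mean of $(z-|X_1-X_2|/2)_+$ is then at most $Cz_+(z_++1)/\sqrt\ell$. The event $\ell'>\ell/2$ has probability at most $16p/\ell$ and contributes $O(p)$.

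Altogether, $g_\ell(v)\le g_\ell(\frac12,\frac12)+Ct\sqrt\ell$. Averaging over $\ell$ gives $\lambda_c<\infty$. ∎

For a power law with $3/2<\gamma<2$ and maximum weight $w_{\max}$, the threshold is of order $w_{\max}^{\gamma-2}$. Now apply Lemma 2 to the weights above $\delta w_{\max}$, with $\delta\to0$ slowly. It gives recovery as soon as $\varepsilon\gg w_{\max}^{-1/2}$. Modularity on the whole network therefore loses a factor of order $w_{\max}^{\gamma-3/2}$.

## 4 HUB CONDENSATION

We now give the hubs a power-law tail of their own.

**Assumption B.** There is a scale $K=K_n\le\sqrt W$ such that $\sum_i(w_i/W)\,\delta_{w_i/K}$ converges weakly to a probability law $\nu$ on $(0,\infty)$. For some $2<\gamma<3$, we have $\nu((t,\infty))=\Theta(t^{2-\gamma})$ as $t\to\infty$.

A broken power law satisfies both assumptions. Take the weights to be the quantiles of a continuous density on $[1,\infty)$ with exponent in $(3/2,2)$ below $K$ and exponent $\gamma$ above $K$. Here $K\to\infty$ and $K=n^{o(1)}$.

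**Theorem 4.** *Under Assumptions A and B, there are positive constants $\Lambda_0,c_0,t_0$, depending only on $\pi$ and $\nu$, with the following property. If $\varepsilon\sqrt K\to\Lambda<\Lambda_0$, then whp every optimal bisection $x$ satisfies:*

1. *For each fixed $t\ge t_0$, the vertices of weight above $tK$ on its lighter side have total weight at most $\exp(-c_0t^{3-\gamma})\,W$.*
2. *Its overlap $\sum_iw_i\tau_ix_i/W$ with the planted groups is $o(1)$.*

*In contrast, fix any $\Lambda>0$ and a large $t$. On the subnetwork of weights above $tK$, every optimal bisection whp has absolute overlap $1-O(\Lambda^{-1}t^{-(3-\gamma)/2})$, relative to that subnetwork.*

The last assertion is Lemma 2. If the subnetwork holds a fraction $\nu_t$ of the weight, its parameter $\theta$ is at most $1/(\varepsilon\sqrt{Kt\nu_t})$.

The rest has three steps. Lemma 3 replaces the edges between hubs by Gaussians. Lemma 4 shows that large hubs pay a linear price for joining the lighter side. Lemma 5 shows that configurations with few such hubs respond only quadratically to the labels.

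### 4.1 Reduction to a Gaussian Problem

Put $a_i=w_i/K$ and $N=W/K$, so that $N\ge K$. Since $d\to\infty$, we have $K\to\infty$. The weights of order $K$ contribute $\Omega(W/\sqrt K)$ to $\sum\sqrt{w_i}$. Assumption A therefore gives $W/\sqrt K=o(n)$, and so $\varepsilon d\to0$.

Call the heavier side $+1$. By Theorems 1 and 2, the imbalance $\sum a_ix_i/N$ of every optimal bisection approaches a compact subset of $(0,1)$. Fix a closed interval $J\subset(0,1)$ that contains this subset in its interior.

Choose $V_1=\{i:\delta_1<a_i\le t_1\}$ to contain all but a sufficiently small fraction of the weight. Suppose $x,x'$ have imbalance $\mu+o(1)$ with $\mu\in J$, and put $y=x-\mu$, $y'=x'-\mu$. Then
$$\sum_{V_1}a_ix_i\ge\frac{\mu N}2,\qquad \sum_{V_1}a_j\big[(1+\mu)y_j^2+(1-\mu)y_jy'_j\big]\ge cN. \tag{6}$$
The second inequality follows from Cauchy–Schwarz, because $\sum_{V_1}a_jy_j^2$ and $\sum_{V_1}a_jy_j'^2$ are both close to $(1-\mu^2)N$.

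From now on, $c,C$ depend only on $\nu$ and $J$, and we assume $\Lambda\le1$. Fix $0<\delta<\delta_0<\delta_1$, and put
$$V_0=\{a_i>\delta_0\},\quad V_{\rm mid}=\{\delta<a_i\le\delta_0\},\quad V_{\rm low}=\{a_i\le\delta\},\quad V_+=V_0\cup V_{\rm mid}.$$
For large $n$, the weight fractions of $V_{\rm low}$ and $V\setminus V_0$ are at most $\eta=\delta+\nu((0,\delta])$ and $\eta_0=\delta_0+\nu((0,\delta_0])$. Terms written $o(N)$ may depend on $\delta$ and $\delta_0$. The constants $c,C$ do not.

Let $\omega=K^{1/4}$. A *cell* $\Omega$ fixes the three integers $\lfloor\sum_{S}a_ix_i/\omega\rfloor$, for $S=V_0,V_{\rm mid},V_{\rm low}$. Its parameter $\mu$ is $\omega/N$ times their sum. All maxima below range over the $O(N^3)$ nonempty cells with $\mu\in J$.

On a cell, put $y=x-\mu$ and define
$$X(x)=N^{-1/2}\sum_{i,j\in V_+}g_{ij}\sqrt{a_ia_j}\,y_iy_j,$$
with independent standard Gaussians $g_{ij}$. In Gaussian expressions, we identify a cell with its projection to $V_+$. Finally, let
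$$M(x)=\frac1N\sum_{V_0}a_i\tau_ix_i,\qquad \Xi(x)=\frac{x^TBx}{\sqrt{2K}}-\frac{\Lambda}{\sqrt2}NM(x)^2.$$

**Lemma 3.** *There are random functions $U_\Omega$ of $x_{V_{\rm mid}}$, independent of $\tau$, with the following property. For every function $R$ of $(x_{V_0},\tau)$, whp*
$$\Big|\max_x(\Xi+R)-E_g\max_\Omega\max_{x\in\Omega}(X+U_\Omega+R)\Big|\le\chi N,\qquad \chi=C\big(\eta_0+\sqrt{\eta/\delta_0}\big).$$
*The same holds under any constraint on $x_{V_0}$.*

*Proof:* Before division by $\sqrt{2K}$, the relevant scale is $\sqrt KN$.

*Separating the low vertices.* First set $\varepsilon=0$ on all pairs that meet $V_{\rm low}$. Under the natural coupling, this alters at most $C\eta\sqrt KN$ edges whp. Each altered edge changes $x^TBx$ by $O(1)$.

We have $x^TBx=y^TAy-(k\cdot y)^2/2m$ and $w\cdot y=O(K\omega)=o(\sqrt KN)$. In probability, $\sum|k_i-w_i|$ is $O(n)$ on $V_{\rm low}$ and $O_\delta(\sqrt KN)$ on $V_+$. Also $2m-W=o(\sqrt KN)$. Since $n=o(W)$, we obtain, uniformly in $x$,
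$$\frac{(k\cdot y)^2}{2m}=\frac1W\min\Big\{\Big(\sum_{V_{\rm low}}(k_i-w_i)y_i\Big)^2,\ W^2\Big\}+o(\sqrt KN).$$
We replace the left side by this minimum term. It depends only on the edges that meet $V_{\rm low}$, and it changes by $O(1)$ when one edge is added.

The mean of the $V_+\times V_+$ part of $y^TAy$ has two terms. The unplanted term is within $O(K\omega)$ of a constant on each cell. The planted term is $\Lambda\sqrt KNM^2$, up to $O(\eta_0\sqrt KN)$, and it is subtracted in $\Xi$.

*Forgetting the endpoints in $V_0$.* Fix $x_{V_0}$ and maximize over all other coordinates. Condition on everything except the edges between $V_0$ and $V_{\rm low}$. The maximum depends on these edges only through the numbers of edges from each low vertex to each side. Their joint law depends only on the weight fraction $p$ of $V_0$ on the positive side.

Replace these edges by independent stubs at the low vertices, with the same total rates. Give each stub a uniform mark in $[0,1]$. Regard a stub as positive when its mark is below a value $\bar p$ fixed for the cell, where $\bar p=p+O(\omega/N)$. The conditional mean of the maximum changes by $O(K\omega)$.

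In both versions, the number of these edges has mean at most $\eta W$, and each has effect $O(1)$. There are at most $2^{N/\delta_0}$ choices of $x_{V_0}$. By Poisson concentration and a union bound, whp the two maxima differ by at most
$$C\sqrt{\eta W\cdot N/\delta_0}=C\sqrt{\eta/\delta_0}\,\sqrt KN$$
for all these choices at once.

After this replacement, maximize the terms involving $V_{\rm low}$ over $x_{V_{\rm low}}$ within the cell. The result depends only on the cell and on $x_{V_{\rm mid}}$. Adding the cell constant and dividing by $\sqrt{2K}$ defines $U_\Omega$.

*Gaussian replacement.* The remaining random term is $\sqrt{2/K}\sum_{i,j\in V_+}(P_{ij}-EP_{ij})y_iy_j$. Replace the maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$, at cost $O_\delta(N/\beta)$. The second and third derivatives of this function in one entry are $O(\beta/K)$ and $O(\beta^2K^{-3/2})$.

Split each Poisson variable into many independent parts, and replace them one at a time by Gaussians, as in Lindeberg's method [20]. The third-order error is $O(\beta^2WK^{-3/2})$. Dropping the factors $1\pm\varepsilon$ from the variances costs $O(\beta\varepsilon N)$. All these errors are $o(N)$ if $\beta\to\infty$ slowly.

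The resulting process is $X$. Finally, the Poisson maximum has conditional variance $O(N)$. ∎

We will use two consequences of Gaussian comparison and concentration.

- **(G1)** Gaussian comparison remains valid, with error $o(N)$, if its hypothesis holds up to $o(N)$. To see this, add independent noise of variance $o(N)$ at each of the $e^{O_\delta(N)}$ indices.
- **(G2)** Our maxima have Gaussian tails at scale $\sqrt N$. So, after splitting an index set into polynomially many pieces, the best piece has the same expected maximum up to $o(N)$. So does any piece that contains the maximizer with probability at least $N^{-C}$.

### 4.2 The Price of Joining the Lighter Side

For $t\ge t_1$, let $T=\{i:a_i>t\}$ and $\nu_t=\sum_Ta_i/N$. Put $\rho_t(x)=\frac1N\sum_{i\in T,\,x_i=-1}a_i$.

**Lemma 4.** *Fix a cell $\Omega$. Let $U(x)=U_0(x_{V_{\rm mid}})+\sum_{V_0}f_ia_ix_i$, where $U_0$ is arbitrary and $|f_i|\le h$. Let $\Omega_\rho\subseteq\Omega$ be a nonempty set on which $\rho_t=\rho+o(1)$, with $\rho$ bounded away from zero. Then*
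$$E\max_{\Omega_\rho}(X+U)\le E\max_\Omega(X+U)-\rho N\Big[c\sqrt{\nu_t}-Ch-C\sqrt{\log(e/\rho)/t}\Big]+o(N),$$
*uniformly in $\Omega$ and $U$.*

*Proof:* On the cell, $\kappa=\frac1N\sum_{V_+}a_iy_i^2$ is constant up to $o(1)$. Let $\Delta=\frac1N\sum_{x_i\ne x'_i}a_i$. Then
$$E(X(x)-X(x'))^2=8N\Delta(\kappa-\Delta)+o(N). \tag{7}$$
The increments thus depend only on weighted Hamming distance. We use this to turn the weight of the negative hubs into freedom for smaller vertices.

*Step 1: freeze the hubs.* Fix a pattern $x_T^\circ$ that occurs in $\Omega_\rho$. Adding $\Delta_T$ to $\Delta$ increases the right side of (7) by at most $8N\kappa\Delta_T$. By (G1), $X$ is dominated on $\Omega_\rho$ by
$$X(x_{V_+\setminus T},x_T^\circ)+\sqrt{2\kappa}\sum_{T}g_i'\sqrt{a_i}\,(x_i-1),$$
with independent standard Gaussians $g'_i$.

The last sum has variance $O(\rho N)$. Its negative coordinates form a set of at most $2\rho N/t$ among at most $N/t$ vertices. Its expected maximum is therefore at most $C\rho N\sqrt{\log(e/\rho)/t}$.

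Freezing $x_T$ changes $U$ by $O(h\rho N)$. It remains to bound the expected maximum $\mathcal E$ of the frozen problem.

*Step 2: select a small magnetized set.* Let $\theta=c_1\rho$, with $c_1$ a small constant. Put each vertex of $V_1$ in a set $S$ independently with probability $\theta$. By (6), whp $\sum_Sa_i\le2\theta N$ and the maximizer of the frozen problem satisfies
$$\sum_Sa_ix_i\ge\theta\mu N/3. \tag{8}$$
Fix an $S$ for which this has probability at least $1/2$ over the Gaussians. Put $I=V_+\setminus(S\cup T)$.

By (G2), at cost $o(N)$ we may restrict to a piece on which (8) holds and the sums of $a_ix_i$ over $S$ and over $I\cap V_0$ each vary by at most $\omega/10$. Let $\mathcal I$ be the projection of this piece to $I$. On $\mathcal I$, the weighted mean of $x$ equals a constant $b$, up to $o(1)$.

*Step 3: free the set $S$.* On $\{\pm1\}^S\times\mathcal I$, put $\bar y_i=x_i$ for $i\in S$ and $\bar y_i=x_i-b$ for $i\in I$. The quantity $\bar\kappa=\frac1N\sum_{S\cup I}a_i\bar y_i^2$ is constant up to $o(1)$.

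Centering at $b$ minimizes the sum of squares on $I$, and $y_i^2\ge(1-\mu)^2$ on $T$. Since $\rho\le\nu_t+o(1)$, a small enough $c_1$ gives
$$\sigma^2:=2(\kappa-\bar\kappa)\ge2(1-\mu)^2\nu_t-4\theta-o(1)\ge c\nu_t.$$
With independent standard Gaussians, define
$$\bar X(x)=N^{-1/2}\sum_{i,j\in S\cup I}g_{ij}\sqrt{a_ia_j}\,\bar y_i\bar y_j+\sigma\sum_{S\cup I}g_i\sqrt{a_i}\,x_i.$$
This process has the increments (7). Its law is unchanged by flipping any coordinates in $S$.

Let $\bar U$ be the frozen $U$ with its terms on $S$ removed. Let $\bar{\mathcal E}=E\max(\bar X+\bar U)$, taken over $\{\pm1\}^S\times\mathcal I$. By (G1) and (8), for every $\zeta>0$,
$$\mathcal E\le E\max\Big(\bar X+\bar U+\zeta\sum_Sa_ix_i\Big)-\frac{\zeta\theta\mu N}3+Ch\rho N+o(N).$$

By the flip symmetry, we may multiply the terms $\zeta a_ix_i$ by independent uniform signs. By Jensen's inequality, replacing these signs by Gaussians of variance $\pi/2$ can only increase the expectation.

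The new field merges with the field already present in $\bar X$. At vertex $i$, it raises the standard deviation from $\sigma\sqrt{a_i}$ by at most $C\zeta^2a_i^{3/2}/\sigma$. Since $a_i\le t_1$ on $S$, the expectation above is at most $\bar{\mathcal E}+C\zeta^2\theta N/\sigma$. Taking $\zeta$ to be a small multiple of $\sigma$ gives
$$\mathcal E\le\bar{\mathcal E}-c\sqrt{\nu_t}\,\rho N+Ch\rho N+o(N).$$

*Step 4: return to the cell.* By the flip symmetry and (G2), we may restrict the maximum in $\bar{\mathcal E}$ to a piece on which $\sum_Sa_ix_i$ is nonpositive and varies by at most $\omega/10$. Compared with Step 2, this sum has fallen by between $\theta\mu N/3$ and $4\theta N$.

We compensate with a new fixed pattern on $T$. Its negative coordinates must have total weight $\rho'N$, for some $\rho'$ between $\rho-2\theta-o(1)$ and $\rho-\theta\mu/6+o(1)$. This value is bounded away from both 0 and $\nu_t$. Since $\omega\to\infty$, the weight can be met to within $\omega/10$ by greedily choosing vertices of $T$ with bounded $a_i$. We aim the total over $V_0$ at the middle of its cell interval.

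With this pattern, the whole piece lies in $\Omega$. Hamming distances and $x_{V_{\rm mid}}$ are unchanged, and $U$ differs from $\bar U$ by $O(h\rho N)$. By (7) and (G1),
$$\bar{\mathcal E}\le E\max_\Omega(X+U)+Ch\rho N+o(N).$$
Combining the four steps proves the lemma. ∎

### 4.3 Condensed Configurations Ignore Weak Signals

**Lemma 5.** *Fix $t$ and let $V_t=\{i\in V_0:a_i\le t\}$. Let $\Omega'$ be a subset of a cell on which $\sum_{i\in V_t,\,x_i=-1}a_i^3\le C_1N$. If $\Omega'$ and $U$ do not depend on $\tau$, then*
$$E_{g,\tau}\max_{\Omega'}\Big(X+U+h\sum_{V_t}a_i\tau_ix_i\Big)\le E\max_{\Omega'}(X+U)+C_2h^2N,$$
*where $C_2$ depends only on $C_1$, $\nu$ and $J$.*

*Proof:* As before, we may replace the labels by Gaussians of variance $\pi/2$. The field then adds $2\pi h^2\sum_{i\in V_t,\,x_i\ne x'_i}a_i^2$ to the squared increments.

Put $z_i=a_i(x_i-1)$. Using the same Gaussians as in $X$, define
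$$L(x)=N^{-1/2}\sum_{i\in V_t}\sum_{j\in V_1}g_{ij}\sqrt{a_ia_j}\,z_iy_j.$$
The covariance of $X(x)-X(x')$ with $L(x)-L(x')$ is
$$\frac1N\sum_{i\in V_t}\sum_{j\in V_1}a_ia_j(y_iy_j-y'_iy'_j)(z_iy_j-z'_iy'_j).$$

If $x_i=x_i'$, the terms with this $i$ are nonnegative, because $y_iz_i\ge0$. If $x_i=-1$ and $x_i'=1$, then by (6) they sum to
$$\frac{2a_i^2}N\sum_{V_1}a_j\big[(1+\mu)y_j^2+(1-\mu)y_jy'_j\big]\ge ca_i^2.$$
The opposite case is symmetric. Hence $X+Ch^2L$ has increments at least as large as those of $X$ plus the field. By Gaussian comparison, it suffices to show that $E\max L=O(N)$.

Chevet's inequality [18] states that
$$E\max_{p\in\mathcal A,\,q\in\mathcal B}p^Tgq\le C\big[\mathrm{rad}(\mathcal A)\,\mathrm{wid}(\mathcal B)+\mathrm{rad}(\mathcal B)\,\mathrm{wid}(\mathcal A)\big],$$
where rad is the largest Euclidean norm and wid is the Gaussian width.

The vectors $(\sqrt{a_j}y_j)_{V_1}$ have norm at most $2\sqrt N$ and width at most $2N/\sqrt{\delta_1}$. The vectors $(\sqrt{a_i}z_i)_{V_t}$ have norm at most $2\sqrt{C_1N}$. Their coordinates with $a_i\le1$ contribute at most $2N$ to the width. There are at most $N$ other coordinates, and these contribute at most $2\sqrt{C_1}N$. Thus $E\max L=O(N)$. ∎

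### 4.4 Proof of Theorem 4

Put $\rho_t^*=\exp(-c_0t^{3-\gamma})$. For each fixed $t\ge t_1$ and large $n$, we have $\nu_t\ge ct^{2-\gamma}\ge c/t$.

Choose $c_0$ small, then $t_0$ large, and then $h_0\le1/t_0$ small. The bracket in Lemma 4 is then at least $\frac c2\sqrt{\nu_t}$ whenever
$$h\le h_0,\qquad t_0\le t\le2/h,\qquad \rho\ge\rho_t^*.$$

Fix $0<h\le h_0$. Consider the scales $t=t_0,2t_0,4t_0,\dots$, ending at the first scale $t_h\ge1/h$. Call $x$ *condensed* if $\rho_t(x)\le\rho^*_t$ at all these scales.

Apply Lemma 4 with $f_i=h\tau_i$, splitting each cell by the value of $\rho_t$ and using (G2). Up to $o(N)$, the expected maximum of $X+U_\Omega+hNM$ is attained on condensed configurations. These satisfy the hypothesis of Lemma 5 at $t=t_h$, with
$$C_1=t_0^2+\sum_{j\ge0}(2^{j+1}t_0)^2\rho^*_{2^jt_0}<\infty.$$
This constant does not depend on $h$.

On condensed configurations, the field on weights above $t_h$ equals
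$$h\sum_{a_i>t_h}a_i\tau_i+O(h\rho^*_{t_h}N)=o(N)+O(h^2N)$$
whp. The other labels have bounded influence, so (G2) applies jointly to them and to the Gaussians. Lemmas 3 and 5 now give, whp,
$$\max(\Xi+hNM)\le\max\Xi+(Ch^2+3\chi)N. \tag{9}$$
The same argument applies to $-h$. Both sides are $O(N)$-Lipschitz in $h$. So, with $4\chi$ in place of $3\chi$, (9) holds whp for all $|h|\le h_0$ at once. Decrease $h_0$ so that $Ch_0\le\frac12$.

An optimal bisection $x$ maximizes $\Xi+\Lambda NM^2/\sqrt2$. Hence
$$\Xi(x)\ge\max\Xi-\Lambda NM(x)^2/\sqrt2. \tag{10}$$
Combining (10) with (9) at $h=h_0M(x)$ gives
$$\Big(\frac{h_0}2-\frac\Lambda{\sqrt2}\Big)M(x)^2\le4\chi.$$
Set $\Lambda_0=h_0/\sqrt2$. The overlap differs from $M(x)$ by at most $\eta_0$. Both $\eta_0$ and $\chi$ can be made arbitrarily small, by choosing first $\delta_0$ and then $\delta$. This proves assertion 2.

For assertion 1, fix $t\ge t_0$. Apply Lemma 4 with $h=0$, and Lemma 3 with the constraint $\rho_t>\rho_t^*$. Whp every configuration satisfying this constraint has
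$$\Xi\le\max\Xi-\big(c\rho_t^*\sqrt{\nu_t}-3\chi\big)N.$$
By (10) and the bound on $M$, an optimal bisection has $\Xi\ge\max\Xi-O(\chi N)$. For small $\chi$, it therefore has $\rho_t\le\rho_t^*$. ∎

## 5 CONCLUSIONS AND DISCUSSIONS

Under Assumption A, the low-degree vertices hold a vanishing share of the volume. When the planted signal is weak, they nevertheless determine both the maximum modularity and the volumes of the optimal communities. The effect identified in [1] thus changes the partition as well as its score, and it can hide groups that are really present. In Theorems 3 and 4, discarding vertices of small expected degree before optimizing restores the signal.

The average degree may grow arbitrarily slowly. By a diagonal argument, the results therefore also apply at bounded average degree, with any prescribed error in place of $o(1)$. This covers pure power laws with fixed $\gamma$ sufficiently close to 2 from above (Theorems 1–3), and broken power laws with a sufficiently large fixed $K$ (Theorem 4).

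Theorem 4 is proved only for two communities. Its proof uses a flip symmetry that has no direct analogue for more colors. It also does not cover a single power law with fixed exponent in $(2,3)$. Whether hubs condense in those two settings remains open.
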